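# The WKB Green function for convex terminal costs: how much mass can it create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnemain and Ullmo applied a time-dependent WKB scheme to the Fokker-Planck equation driven by the noiseless optimal drift of the "seminar problem". We determine how wrong the WKB Green function can be for the noiseless optimal drift of an arbitrary convex terminal cost on $\mathbb R^d$, with quadratic running cost. The supremum of its total mass, and that of its $L^1$ error, over all such costs, times, starting points and noise levels, is $\Gamma(\frac{d+1}2)$ up to absolute constant factors. The order is unchanged if one fixes the drift first and then takes the upper limit as the noise vanishes. In one dimension the mass is always less than $\sqrt2$, and the seminar drift shows that this constant is optimal.

## I. Introduction

In a quadratic Mean Field Game [1, 2], the density of agents obeys a Fokker-Planck equation

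$$\partial_t m+\nabla\cdot(am)-\frac{\sigma^2}{2}\Delta m=0, \tag{1}$$

whose drift comes from an optimisation problem. At weak noise it is tempting to compute this drift with $\sigma=0$. For agents who pay $|a|^2/2$ per unit time and a cost $g$ at the final time $T$, this gives

$$u(t,x)=\min_z\Big\{g(z)+\frac{|z-x|^2}{2(T-t)}\Big\},\qquad a=-\nabla u. \tag{2}$$

Throughout this paper, $g:\mathbb R^d\to\mathbb R$ is convex.

The seminar problem [4, 5] provides an example. With $d=1$, $a^{(0)}>a^{(2)}>0$ and $g(x)=\max(-a^{(0)}x,-a^{(2)}x)$, Eq. (2) becomes

$$a(t,x)=\min\Big\{a^{(0)},\max\Big\{a^{(2)},\frac{-x}{T-t}\Big\}\Big\}. \tag{3}$$

Bonnemain and Ullmo [3], following Cohen and Lewis [6] and Maslov [7], constructed a WKB approximation to Eq. (1) in any dimension. They found it to be exact for constant and linear drifts, and numerically very accurate for the drift (3). They gave no error bound.

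The drifts (2) are a natural class in which to look for such a bound, because their rays are straight lines and never form caustics. One might hope that the WKB Green function converges as $\sigma\to0$ for each of them. We show that this is false, and that a weaker statement is true: its $L^1$ error is bounded in terms of the dimension alone. The best such bound is of order $\Gamma(\frac{d+1}2)$, or roughly $(d/2e)^{d/2}$. The error can be this large because the approximation does not conserve the number of agents. In one dimension the number can be multiplied by nearly $\sqrt2$ and no more, and the drift (3) is a worst case.

For fixed smooth coefficients, ray expansions of diffusion kernels have long been justified; see Elworthy and Truman [8] and Deuschel, Friz, Jacquier and Violante [9]. The error terms there depend on higher derivatives of the coefficients, which convexity does not control. Kappler [10] studies normalisation and $L^1$ errors for short-time expansions. In the vanishing viscosity problem, Chaintron and Daudin [11] estimate the integral of $\Delta u$ along a diffusion to obtain the optimal rate for the value function, and Ciampa and Goffi [12] obtain Wasserstein rates for the density. Here we need the exponential of the integral of $\Delta u$ along rays. We know of no earlier bound on the WKB mass that is uniform in the cost and in time.

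Section II states the general results and Section III proves them. Section IV returns to the seminar problem, and uses only Theorem 1 and its short proof. Section V concludes. Two appendices contain the facts we need about proximal maps and polytopes.

## II. The WKB Green function and its mass

### A. Rays and classical action

Fix $x_0\in\mathbb R^d$ and $0<t<T$. Let $G(t,\cdot)$ be the probability density that solves Eqs. (1)-(2) on $\mathbb R^d$ with initial condition $\delta_{x_0}$.

The rays of [3] satisfy $\dot x=a-p$ and $\dot p=-(Da)^{\mathsf T}p$. Since $\partial_tu=|\nabla u|^2/2$, these equations give $\ddot x=0$. The ray reaching $x$ at time $t$ is therefore $\gamma_x(\tau)=x_0+\tau(x-x_0)/t$, and its action is

$$S(t,x)=-\frac12\int_0^t|\dot\gamma_x-a|^2d\tau=u(0,x_0)-u(t,x)-\frac{|x-x_0|^2}{2t}. \tag{4}$$

In [3], Green functions are obtained from a Gaussian initial density of variance $\sigma^2/\mu$ by letting $\mu\to\infty$. The Jacobian of the rays is then asymptotic to $(\mu t)^d$, and the WKB formula becomes

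$$G_{\rm sc}(t,x)=\frac1{(2\pi\sigma^2t)^{d/2}}\exp\Big[\frac{S(t,x)}{\sigma^2}-\frac12\int_0^t(\operatorname{div}a)(\tau,\gamma_x(\tau))\,d\tau\Big]. \tag{5}$$

We take Eq. (5) as the definition of $G_{\rm sc}$. The drift is locally Lipschitz for $\tau<T$, so the integral exists for almost every $x$.

Define the mass and its worst value by

$$N=\int_{\mathbb R^d}G_{\rm sc}(t,x)\,dx,\qquad C_d=\sup N .$$

The supremum is over all convex $g$, all $x_0$, all $0<t<T$ and all $\sigma>0$. Since $G$ has mass one,

$$|N-1|\le\|G_{\rm sc}-G\|_{1}\le N+1. \tag{6}$$

The elementary estimate $-\operatorname{div}a\le d/(T-\tau)$ gives only $N\le[T/(T-t)]^{d/2}$, which does not show that $C_d$ is finite.

### B. One dimension

**Theorem 1.** *Let $d=1$, let $g$ be convex, and let $\bar x$ be the maximiser of $S(t,\cdot)$. For almost every $x$,*

$$G_{\rm sc}(t,x)=\sqrt{\frac{-\partial_xS(t,x)}{2\pi\sigma^2(x-\bar x)}}\;e^{S(t,x)/\sigma^2}. \tag{7}$$

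*Moreover $N<\sqrt2$. The constant is approached by the drift (3), so $C_1=\sqrt2$.*

For the drift (3), the square root in Eq. (7) reproduces the $\mu\to\infty$ limit of the "leaking" prefactor computed in [3].

### C. Arbitrary dimension

If $g$ is a sum of functions of one coordinate each, the masses multiply. Hence $C_d\ge2^{d/2}$. In high dimension these examples are far from the worst.

**Theorem 2.** *Put $\Gamma_d=\Gamma(\frac{d+1}2)/\sqrt\pi$. For every $d\ge1$,*

$$\Gamma_d\le\pi^{-d/2}\int_{\mathbb R^d}\frac{dw}{\cosh^2|w|}\le C_d\le e^{110}\,\Gamma_d. \tag{8}$$

By Eq. (6) and $C_d\ge\sqrt2$, the supremum of $\|G_{\rm sc}-G\|_1$ also lies between two positive absolute multiples of $\Gamma_d$. We have not tried to optimise the constant $e^{110}$.

The definition of $C_d$ allows the cost to depend on the noise level. This freedom is not needed.

**Theorem 3.** *For every $c<C_d$ there are a Lipschitz convex cost $g$, a point $x_0$ and times $0<t<T$, all independent of $\sigma$, such that*

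$$\limsup_{\sigma\to0}N>c .$$

The corresponding drift is bounded, and Lipschitz in $x$, uniformly on $[0,t]$.

### D. Normalisation

Dividing $G_{\rm sc}$ by $N$ does not restore convergence in general. Take $g(x)=\frac12\sum_i(x_i)_+^2$ and $x_0=0$, and fix $t<T$.

For $d=1$, Eq. (7) consists of two half-Gaussians of mass $1/2$ and different widths. Thus $N=1$ and $G_{\rm sc}$ jumps at the origin, whereas $G$ is continuous. It follows that $\omega=\int\sqrt{GG_{\rm sc}}<1$. By scaling, $\omega$ does not depend on $\sigma$.

In dimension $d$ both densities are products. Hence $N=1$, and for every $\sigma$,

$$\|G_{\rm sc}-G\|_1=2-2\int\min(G,G_{\rm sc})\ge2-2\omega^d .$$

## III. Derivation

### A. A normal form

We first express $G_{\rm sc}$ through a single convex function. Eq. (2) has the semigroup property

$$u(\tau,x')=\min_Z\Big\{u(t,Z)+\frac{|Z-x'|^2}{2(t-\tau)}\Big\},\qquad \tau<t. \tag{9}$$

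Taking $\tau=0$ shows that $S(t,\cdot)$ vanishes at its maximiser $\bar x$. Put

$$x=\bar x+\sigma y,\qquad I(y)=-S(t,x)/\sigma^2 .$$

Then $\min I=I(0)=0$ and $\frac1t\le D^2I\le\frac1t+\frac1{T-t}$. For $s>0$ define

$$z_s(y)=\operatorname*{argmin}_z\Big\{I(z)+\frac s2|z-y|^2\Big\},\qquad Q=D_yz_s,\qquad P=1-Q. \tag{10}$$

By Appendix A, $P$ and $Q$ are symmetric and nonnegative. They satisfy $Q=O(s)$ as $s\to0$ and $P=O(1/s)$ as $s\to\infty$, uniformly in $y$.

Take $x'=\gamma_x(\tau)$ in Eq. (9), and let $s=\frac1{t-\tau}-\frac1t$. Up to a term independent of $Z$,

$$\frac{|Z-\gamma_x(\tau)|^2}{2(t-\tau)}=\frac{|Z-x_0|^2}{2t}+\frac s2|Z-x|^2 .$$

The minimiser is therefore $Z=\bar x+\sigma z_s(y)$. Since $a(\tau,x')=(Z-x')/(t-\tau)$, along the ray we have

$$\operatorname{div}a\;d\tau=\frac{(t/\tau)\operatorname{Tr}Q-d}{t-\tau}\,d\tau=\operatorname{Tr}Q\,\frac{ds}s-\frac{d}{t-\tau}\,d\tau .$$

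Using $t/(t-\tau)=1+ts$, Eq. (5) becomes

$$G_{\rm sc}\,dx=(2\pi)^{-d/2}A(y)\,e^{-I(y)}\,dy, \tag{11}$$

$$A(y)=\lim_{\bar s\to\infty}\bar s^{\,d/2}\exp\Big[-\frac12\int_0^{\bar s}\operatorname{Tr}Q\,\frac{ds}s\Big]. \tag{12}$$

Now use the time $\ell=\ln s$, and put $\rho(\ell)=\sqrt s\,(y-z_s(y))$. Dots will denote derivatives in $\ell$, and integrals in $\ell$ run over $\mathbb R$ unless stated otherwise. The vector $\rho$ is $O(e^{-|\ell|/2})$. By Eq. (A2), for almost every $y$,

$$\dot\rho=\big(\tfrac12-Q\big)\rho=\tfrac12(P-Q)\rho . \tag{13}$$

Eq. (A1) gives $I(y)=\frac12\int|\rho|^2d\ell$. The derivative of $|\rho|^2$ is $|\rho|^2-2\rho\cdot Q\rho$, and it integrates to zero. Hence

$$I(y)=\int\rho\cdot Q\rho\;d\ell . \tag{14}$$

### B. The one-dimensional bound

For $d=1$, Eq. (13) gives

$$y-z_{\bar s}=y\exp\Big(-\int_0^{\bar s}Q\,\frac{ds}s\Big).$$

Also $\bar s(y-z_{\bar s})=I'(z_{\bar s})\to I'(y)$. Thus $A^2=I'(y)/y$, which is Eq. (7).

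Strict convexity gives $yI'(y)>I(y)$ for $y\neq0$, so

$$A<|I'|/\sqrt I . \tag{15}$$

Each half-line therefore carries a mass less than $\int_0^\infty(2\pi I)^{-1/2}e^{-I}dI=1/\sqrt2$. This proves Theorem 1, except for the optimality of the constant, which is part of Theorem 4 below.

### C. The upper bound

We change variables by a monotone map, as in transport proofs of integral inequalities [13]. The map is

$$\eta(y)=\frac12\int\rho\,d\ell=\frac12\int_0^\infty\big(y-z_s(y)\big)\frac{ds}{\sqrt s}.$$

Up to a factor $\pi/2$, this is Balakrishnan's formula [14] for the square root of an operator, applied to the nonlinear operator $\nabla I$. By Eq. (A3), $\eta$ is Lipschitz and strictly monotone, hence injective. Almost everywhere, its derivative is the positive definite matrix

$$M=\frac12\int e^{\ell/2}P\,d\ell .$$

Define $L(y)$ by $A=e^{-L}\det M$, so that

$$N=(2\pi)^{-d/2}\int e^{-I-L}\det M\;dy . \tag{16}$$

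We will show that $I+L$ is large wherever $|\eta|$ is large.

Fix $y$ outside a null set, and work in an orthonormal eigenbasis of $M(y)$. Write the eigenvalues as $e^{\ell_i/2}$, and put

$$W_i(\ell)=1-e^{(\ell-\ell_i)/2},\qquad b_+=\sum_{i:\,\ell<\ell_i}W_iQ_{ii},\qquad b_-=\sum_{i:\,\ell>\ell_i}|W_i|P_{ii}.$$

**Lemma 1.** *We have $2L=\int(b_++b_-)\,d\ell$. In particular $L\ge0$.*

*Proof.* Eq. (12) and $2\ln\det M=\sum_i\ell_i$ give

$$2L=\sum_i\int(Q_{ii}-\mathbf 1_{\ell>\ell_i})\,d\ell .$$

The identity $M_{ii}=e^{\ell_i/2}$ can be written as

$$\int e^{(\ell-\ell_i)/2}(Q_{ii}-\mathbf 1_{\ell>\ell_i})\,d\ell=0 .$$

Subtracting these identities from the first one proves the claim. ∎

The next lemma is the main estimate. The coefficient of $L$ must be exact, since a larger one would cost a factor exponential in $d$.

**Lemma 2.** *In every dimension, $|\eta|^2\le I\,(2L+220)$.*

*Proof.* Let $n$ be a unit vector. We construct a vector function $V(\ell)$ such that

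$$n\cdot\eta=\int V\cdot Q\rho\,d\ell,\qquad \int V\cdot QV\,d\ell\le2L+220. \tag{17}$$

The Cauchy-Schwarz inequality and Eq. (14) then give the lemma.

*Step 1: cut-offs.* The weight $W_i$ vanishes at $\ell_i$, so a window around $\ell_i$ must be treated separately. Consider only the indices with $n_i\ne0$, numbered so that $\ell_1\le\ell_2\le\cdots$. Set

$$\beta_i=\sum_{j\le i}n_j^2,\qquad\delta_i=\sqrt{\beta_i},\qquad\lambda_i=\ell_i+\delta_i,$$

with $\beta_0=0$. Comparing sums with integrals over $\beta\in(0,1)$ gives

$$\sum_i\frac{n_i^2}{\delta_i}\le2,\qquad\sum_in_i^2\ln\frac9{\beta_i}\le1+\ln9<3.2 . \tag{18}$$

Define

$$\psi_+=\sum_{i:\,\ell<\ell_i-\delta_i}n_i^2\Big(\frac1{W_i}-1\Big),\qquad\psi_-=\sum_{i:\,\ell>\lambda_i}\frac{n_i^2}{|W_i|}.$$

In both sums the coefficient of $n_i^2$ is $(e^{|\ell-\ell_i|/2}-1)^{-1}$. Since $1-e^{-\delta/2}\ge\delta/3$ for $0<\delta\le1$, Eq. (18) gives

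$$\int\psi_\pm\,d\ell=-2\sum_in_i^2\ln(1-e^{-\delta_i/2})<3.2 . \tag{19}$$

We will also use the following inequality. For a nonnegative symmetric matrix $B$, a vector $\xi$, and weights $c_i>0$ on the support of $\xi$,

$$\xi\cdot B\xi\le\Big(\sum|\xi_i|\sqrt{B_{ii}}\Big)^2\le\Big(\sum c_iB_{ii}\Big)\Big(\sum\xi_i^2/c_i\Big), \tag{20}$$

where the sums run over that support.

*Step 2: the vector $V$.* Integrating Eq. (13) gives three identities:

$$\eta=\int Q\rho\,d\ell,\qquad\rho(\ell)=\int_\ell^\infty e^{-(\ell'-\ell)/2}(Q\rho)(\ell')\,d\ell',$$

$$\int_{\lambda_i}^\infty(Q\rho)_i\,d\ell=2\rho_i(\lambda_i)+\int_{\lambda_i}^\infty(P\rho)_i\,d\ell .$$

Let $f_i(\ell)=n_i\mathbf 1_{\ell\le\lambda_i}$. The first and third identities give

$$n\cdot\eta=\int f\cdot Q\rho\,d\ell+2\sum_in_i\rho_i(\lambda_i)+\int P(n-f)\cdot\rho\,d\ell .$$

Insert the second identity in the last two terms. This yields the first half of Eq. (17) with $V=f+2w+q$, where

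$$w_i(\ell)=n_ie^{-(\ell-\lambda_i)/2}\mathbf 1_{\ell>\lambda_i},\qquad q(\ell)=\int_{-\infty}^\ell e^{-(\ell-\ell')/2}\,[P(n-f)](\ell')\,d\ell'.$$

*Step 3: the terms containing $w$ and $q$.* We have $|q|\le2$ and $|f+2w|\le2$. Also $f\cdot w=0$, so $f\cdot Qw=-f\cdot Pw$. Hence

$$V\cdot QV\le f\cdot Qf+4|w|^2+4|Pw|+6|q| .$$

Moreover $\int|w|^2d\ell=1$ and $\int|q|\,d\ell\le2\int|P(n-f)|\,d\ell$.

Since $P^2\le P$, Eq. (20) with $c_i=|W_i|$ bounds both $|Pw|$ and $|P(n-f)|$ by $\sqrt{b_-\psi_-}$. Using $16\sqrt{b_-\psi_-}\le b_-+64\psi_-$, we obtain

$$\int V\cdot QV\,d\ell\le4+\int\big(f\cdot Qf+b_-+64\psi_-\big)\,d\ell . \tag{21}$$

*Step 4: the main term.* Given $\ell$, let $j$ be the largest index with $\ell_j-\delta_j\le\ell$, or $j=0$ if there is none. Write $f=f'+f''$, where $f'$ contains the components $i>j$ and $f''$ the others. Put $\chi=|f''|^2/\beta_j$, with $\chi=0$ if $j=0$.

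Every $i>j$ satisfies $\ell<\ell_i-\delta_i$. Eq. (20) with $c_i=W_i$ therefore gives $f'\cdot Qf'\le b_+(1-\beta_j+\psi_+)$. Consequently

$$f\cdot Qf\le\Big(\sqrt{b_+(1-\beta_j+\psi_+)}+\sqrt{\chi\beta_j}\Big)^2\le(b_++\chi)(1+\psi_+).$$

Since also $f\cdot Qf\le1$,

$$f\cdot Qf\le\frac{f\cdot Qf}{1+\psi_+}+\psi_+\le b_++\chi+\psi_+ . \tag{22}$$

If $f''_i\ne0$, then $i\le j$ and $\ell\le\lambda_i$, so

$$-\delta_j\le\ell-\ell_j\le\ell-\ell_i\le\delta_i\le\delta_j .$$

Thus $\beta_j\ge\max\{\beta_i,(\ell-\ell_i)^2\}$, and

$$\int\chi\,d\ell\le\sum_in_i^2\int\frac{d\ell}{\max\{\beta_i,(\ell-\ell_i)^2\}}=4\sum_i\frac{n_i^2}{\delta_i}\le8 .$$

Combining this with Eqs. (19), (21), (22) and Lemma 1 gives

$$\int V\cdot QV\,d\ell\le2L+4+8+65\times3.2=2L+220. \qquad∎$$

By Lemma 2, $|\eta|^2\le2I(L+110)\le\frac12(I+L+110)^2$. Hence $I+L\ge\sqrt2\,|\eta|-110$. We insert this in Eq. (16) and change variables by the injective Lipschitz map $\eta$:

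$$N\le e^{110}(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\sqrt2|\eta|}\,d\eta=e^{110}\pi^{-d/2}\int_{\mathbb R^d}e^{-2|w|}\,dw .$$

The duplication formula gives

$$\pi^{-d/2}\int_{\mathbb R^d}e^{-2|w|}\,dw=\frac{2^{1-d}\,\Gamma(d)}{\Gamma(d/2)}=\Gamma_d .$$

This proves the last inequality of Eq. (8). It also proves the first, because $\cosh|w|\le e^{|w|}$.

### D. The lower bound

The example is a truncated logarithmic barrier whose level sets are nearly spherical polytopes.

*The cost.* Fix $0<\varepsilon<1$, and let $\mathbb B$ be the unit ball. Appendix B constructs a polytope $K$, with $\mathbb B\subset K\subset(1+\varepsilon)\mathbb B$, which is *perfectly centred*. This means that for each face $F$, the point $c_F$ of $F$ nearest the origin lies in the relative interior of $F$. Put

$$h(y)=\max_{p\in K}p\cdot y,\qquad\varphi(r)=\int_0^r\frac{dr'}{2\max(1-r',\varepsilon)},\qquad g=\varphi\circ h .$$

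The cost $g$ is convex and Lipschitz, with $g(0)=0$ and $g(y)\ge|y|/2$. In this subsection, $z_s$, $Q=Q_s(y)$ and $A$ are defined by Eqs. (10) and (12) with $g$ in place of $I$.

*The minimisers.* Consider a chain of faces $K=F_0\supset F_1\supset\dots\supset F_d$, where $F_i$ has codimension $i$, and write $c_i=c_{F_i}$. The vector $c_i-c_{i-1}$ is parallel to $F_{i-1}$ and orthogonal to $F_i$. These $d$ vectors are thus mutually orthogonal. Their lengths $\alpha_i>0$ satisfy $\alpha_1\ge1$ and $\sum_i\alpha_i^2\le(1+\varepsilon)^2$.

The simplices with vertices $0,c_1,\dots,c_d$ form a barycentric subdivision of $K$. Therefore

$$\sum_{\rm chains}\ \prod_i\alpha_i=d!\,|K|\ge d!\,|\mathbb B|, \tag{23}$$

and the open cones

$$y=\sum_i\theta_i(c_i-c_{i-1}),\qquad\theta_1>\dots>\theta_d>0,$$

partition $\mathbb R^d$ up to a null set.

Fix $y$ in one of these cones, and let $H(\theta)=\sum_i\alpha_i^2(\theta_i-\theta)_+$. The equation

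$$s\theta=\varphi'(H(\theta)) \tag{24}$$

has a unique solution $\theta>0$, which decreases strictly from $\infty$ to $0$ as $s$ increases. We claim that $z_s(y)$ is the point

$$z=\sum_i(\theta_i-\theta)_+(c_i-c_{i-1}).$$

Let $k$ be the number of $\theta_i$ exceeding $\theta$. The point $p=(y-z)/\theta$ is a convex combination of $c_k,\dots,c_d$, so it lies in $F_k$. The point $z$ is a nonnegative combination of $c_1,\dots,c_k$. By Appendix B, the scalar product with each of these vectors attains its maximum over $K$ at every point of $F_k$. Hence $p\in\partial h(z)$ and $h(z)=p\cdot z=H(\theta)$. Eq. (24) now gives $s(y-z)=\varphi'(h(z))\,p\in\partial g(z)$, which proves the claim.

*The prefactor.* Put $\nu=\varphi''(H(\theta))\sum_{i\le k}\alpha_i^2$. For all but finitely many $s$, Eq. (24) may be differentiated. It gives $\sum_{i\le k}\partial\theta/\partial\theta_i=\nu/(s+\nu)$ and $\partial_s\theta=-\theta/(s+\nu)$. Thus

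$$\operatorname{Tr}Q=k-\frac\nu{s+\nu}=k-s\,\partial_s\ln(s\theta).$$

The integer $k$ increases by one at each of the points $s=\varphi'(H(\theta_i))/\theta_i$. The product $s\theta$ increases from $\varphi'(0)$ to $\varphi'(H(0))$. Since $H(\theta_1)=0$, Eq. (12) gives

$$A^2=\frac{\varphi'(H(0))}{\theta_1}\prod_{i=2}^d\frac{\varphi'(H(\theta_i))}{\theta_i}.$$

We have $H(\theta_i)\ge\theta_1-\theta_i$ and $\theta_1\le H(0)=h(y)\le(1+\varepsilon)^2\theta_1$. The resulting lower bound on $Ae^{-g}$ is symmetric in $\theta_2,\dots,\theta_d$. Integrating over each cone and using Eq. (23), we obtain

$$\int Ae^{-g}\,dy\ge d\,|\mathbb B|\int_0^1e^{-\varphi((1+\varepsilon)^2r)}\sqrt{\frac{\varphi'(r)}r}\,\Big[\int_0^r\sqrt{\frac{\varphi'(r-\theta)}\theta}\,d\theta\Big]^{d-1}dr .$$

As $\varepsilon\to0$, the bracket tends to $\sqrt2\operatorname{artanh}\sqrt r$, and the rest of the integrand tends to $1/\sqrt{2r}$. Fatou's lemma and the substitution $r=\tanh^2|w|$ give

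$$\liminf_{\varepsilon\to0}\ (2\pi)^{-d/2}\int Ae^{-g}\,dy\ge\pi^{-d/2}\int_{\mathbb R^d}\frac{dw}{\cosh^2|w|}. \tag{25}$$

*Return to the Green function.* It remains to show that $C_d\ge(2\pi)^{-d/2}\int Ae^{-g}$. Use $g$ as terminal cost, with $\sigma=1$, $x_0=0$ and $T-t=1/\bar s$.

With $s=1/(T-\tau)$, the drift is $a(\tau,x)=s(z_s(x)-x)$. Since $u(0,0)=0$, $u(t,\cdot)\le g$ and $T>t$, Eq. (5) gives

$$G_{\rm sc}(t,x)\ge\Big(\frac{\bar s}{2\pi}\Big)^{d/2}\exp\Big[-g(x)-\frac{|x|^2}{2t}-\frac12\int_{1/T}^{\bar s}\operatorname{Tr}Q_s\Big(\frac\tau tx\Big)\frac{ds}s\Big].$$

Let $T\to\infty$ with $\bar s$ fixed. Then $\tau/t\to1$ for each $s$. If $x$ lies in one of the open cones, $Q_s$ is continuous at $x$ for all but finitely many $s$. Moreover $0\le\operatorname{Tr}Q_s\le d$, and $Q_s(y)=0$ for $s|y|<1/2$, because $g(y)\ge|y|/2$.

By dominated convergence, the integral tends to $\int_0^{\bar s}\operatorname{Tr}Q_s(x)\,ds/s$. Applying Fatou's lemma as $T\to\infty$, and again as $\bar s\to\infty$, gives the required inequality. Together with Eq. (25), this completes the proof of Theorem 2. ∎

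### E. A fixed drift in the weak noise limit

**Lemma 3.** *Fix $\sigma,x_0,t,T$. If convex costs $g_n$ converge pointwise to a finite cost $g$, then $\liminf N(g_n)\ge N(g)$.*

*Proof.* The convergence is locally uniform, so the minima and minimisers in Eq. (2) converge. Thus $S_n\to S$ and, for each $\tau$, $a_n(\tau,\cdot)\to a(\tau,\cdot)$, both locally uniformly.

The divergences of the $a_n$ are bounded by $d/(T-t)$ for $\tau\le t$. Therefore the functions

$$D_n(x)=-\frac12\int_0^t(\operatorname{div}a_n)(\tau,\gamma_x(\tau))\,d\tau$$

converge weak-$*$ in $L^\infty$ to the corresponding function $D$ for $g$. Multiply the inequality $e^{D_n}\ge e^D(1+D_n-D)$ by $e^{S_n/\sigma^2}$ and integrate over a ball. Let $n\to\infty$, and then let the radius tend to infinity. ∎

By mollification, the lemma also shows that smooth costs give the same supremum $C_d$.

*Proof of Theorem 3.* Start from data with $N>c$. Replacing $(g,\sigma,x_0)$ by $(\sigma^{-2}g(\sigma\,\cdot),1,x_0/\sigma)$ preserves $N$, so we may assume $\sigma=1$.

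Let $\bar z$ be the minimiser defining $u(0,x_0)$, and put $v=(\bar z-x_0)/T$. The cost $g(\bar z+z)-g(\bar z)+v\cdot z$ is nonnegative, and its drift is $a(\tau,x_0+v\tau+\cdot)-v$. Using this cost and starting from the origin only translates $G_{\rm sc}$. We may thus assume $x_0=0$ and $g\ge g(0)=0$.

The convex functions $\big[\inf_z\{g(z)+n|x-z|\}-1/n\big]_+$ converge pointwise to $g$. They are Lipschitz and vanish near the origin. By Lemma 3, one of them, say $g_0$, still has $N>c$. Define

$$\sigma_n=2^{-n^2},\qquad g_*(x)=\sum_{k\ge1}\sigma_k^2\,g_0(x/\sigma_k).$$

This cost is convex and Lipschitz.

In $\sigma_n^{-2}g_*(\sigma_nx)$, the term $k=n$ is $g_0(x)$. For fixed $x$ and large $n$, the terms $k<n$ vanish. The terms $k>n$ add up to at most $\operatorname{Lip}(g_0)\,|x|\sum_{k>n}\sigma_k/\sigma_n$, which tends to zero. By scaling and Lemma 3, the masses for the cost $g_*$ at the noise levels $\sigma_n$ have lower limit greater than $c$. ∎

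## IV. Application to the seminar problem

### A. Range of validity on the whole line

Consider the drift (3). As in [3], let the agents start in the region where it is linear, so that $x_0=-vT$ with $a^{(2)}<v<a^{(0)}$. Put

$$\nu_+=a^{(0)}-v,\qquad\nu_-=v-a^{(2)},\qquad\nu=\min(\nu_+,\nu_-),\qquad\kappa=\frac{T-t}{\sigma^2},$$

$$\Phi(b)=\frac12\operatorname{erf}\Big(\frac b{\sqrt2}\Big)+\frac{e^{b^2/2}}{\sqrt2}\operatorname{erfc}(b).$$

**Theorem 4.** *For this problem on the whole line, and for all $\sigma>0$ and $0<t<T$,*

$$\|G_{\rm sc}-G\|_1\le7e^{-\kappa\nu^2/2}. \tag{26}$$

*Fix $T$ and the velocities. If $\sigma\to0$ and $\kappa\to\kappa_0\in[0,\infty)$, then*

$$N\to\Phi(\nu_+\sqrt{\kappa_0})+\Phi(\nu_-\sqrt{\kappa_0}). \tag{27}$$

*This limit exceeds $1$, and equals $\sqrt2$ when $\kappa_0=0$. Consequently, the $L^1$ error tends to zero as $\sigma\to0$ if and only if $(T-t)/\sigma^2\to\infty$.*

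*Proof.* Here $\bar x=-v(T-t)$. Put $\zeta=(\bar x-x)/\sigma^2$ and $J(\zeta)=-S/\sigma^2$. Eqs. (4) and (7) give $J(0)=0$ and

$$G_{\rm sc}\,|dx|=\sqrt{\frac{J'}{2\pi\zeta}}\,e^{-J}\,|d\zeta|,\qquad J'=\min\Big\{\nu_+,\max\Big\{-\nu_-,\frac\zeta\kappa\Big\}\Big\}+\frac{\sigma^2\zeta}t. \tag{28}$$

For bounded $\kappa$ and small $\sigma$, this density is at most $C(1+|\zeta|^{-1/2})e^{-\nu|\zeta|}$. We may therefore pass to the limit under the integral. The half-line $\zeta>0$ contributes

$$\int_0^{\kappa_0\nu_+}\frac{e^{-\zeta^2/2\kappa_0}}{\sqrt{2\pi\kappa_0}}\,d\zeta+\int_{\kappa_0\nu_+}^\infty\sqrt{\frac{\nu_+}{2\pi\zeta}}\;e^{-\nu_+\zeta+\kappa_0\nu_+^2/2}\,d\zeta=\Phi(\nu_+\sqrt{\kappa_0}),$$

where the first term is absent if $\kappa_0=0$. The other half-line is treated in the same way, which gives Eq. (27).

We have $\Phi(0)=1/\sqrt2$ and $\Phi(\infty)=1/2$. The inequality $\sqrt\pi\,b\operatorname{erfc}(b)<e^{-b^2}$ gives $\Phi'<0$. This proves the statements about the limit.

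For Eq. (26), let $X$ be the diffusion with drift (3). Let $X^1$ be the diffusion with drift $-x/(T-\tau)$, driven by the same noise from the same point, and let $G^1$ be its Gaussian density at time $t$.

The process $-X^1_\tau/(T-\tau)$ is a Gaussian martingale started at $v$. Its variance at time $t$ is $t/(T\kappa)\le1/\kappa$. The two diffusions agree until this martingale leaves $[a^{(2)},a^{(0)}]$. That happens before time $t$ with probability at most $2e^{-\kappa\nu^2/2}$, so $\|G-G^1\|_1\le4e^{-\kappa\nu^2/2}$.

By Eq. (28), $G_{\rm sc}=G^1$ for $-\kappa\nu_-\le\zeta\le\kappa\nu_+$. Both densities have the form (7) with a strictly concave action. By Eq. (15), each of them has mass at most

$$\int_{\kappa\nu^2/2}^\infty\frac{e^{-J}}{\sqrt{2\pi J}}\,dJ\le\frac{e^{-\kappa\nu^2/2}}{\sqrt2}$$

on each side of that interval. Since $4+2\sqrt2<7$, Eq. (26) follows.

The last assertion follows from Eqs. (6), (26) and (27) by passing to subsequences. ∎

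At fixed velocities, the parameter $K$ of [3] is a constant multiple of $1/\kappa$. On the whole line, the condition $K\to0$ suggested there is thus both sufficient and necessary for $L^1$ convergence.

### B. Absorbing boundary condition

An absorbing wall at $x=0$ need not remove the excess mass. The prescription of [3] subtracts from $G_{\rm sc}$ a reflected term.

The reflected ray has speed $|x+x_0|/t$, so its action is $S-2xx_0/t$. Since $-\partial_xa\le1/(T-\tau)$, its prefactor is at most $\sqrt{T/[2\pi\sigma^2t(T-t)]}$. Using $S\le0$ and integrating over $x<0$, we find that the reflected mass is at most $1/(2v\sqrt{2\pi\kappa})$.

In the variable $\zeta$, the wall lies at $-v\kappa$. At fixed $\nu_\pm$, the density (28) does not depend on $v$. Fix $\nu_\pm$, and choose first $\kappa>0$ small, then $v$ large, and finally $\sigma$ small. The reflected mass and the mass beyond the wall are then as small as we wish. The predicted fraction of agents still in the corridor is arbitrarily close to $\sqrt2$, whereas the true fraction is at most one.

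## V. Conclusion

For the noiseless optimal drifts of convex terminal costs, the $L^1$ error of the WKB Green function is bounded uniformly in the cost, the noise and the time. The best bound is of order $\Gamma(\frac{d+1}2)$, and passing to the weak noise limit does not improve it. The absence of caustics is therefore not enough to justify a ray theory of Mean Field Games. One also needs to control how the divergence of the drift varies across the width of the density. For the seminar drift on the line, with a start inside the linear region, the exact requirement is $T-t\gg\sigma^2$.

We have not determined the exact value of $C_d$ for $d\ge2$, and our upper constant is too large to be of numerical use in low dimension. The lower bound in Eq. (8) is asymptotic to $4\Gamma_d$. It already exceeds the product bound $2^{d/2}$ for $d=7$, where the two values are about $13.3$ and $11.3$.

## Appendix A: Proximal maps

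For a convex function $I:\mathbb R^d\to\mathbb R$, let $I_s(y)$ be the minimum value in Eq. (10). We use the following classical facts [16]:

- The minimiser is characterised by $s(y-z_s)\in\partial I(z_s)$.
- The map $z_s$ is the 1-Lipschitz gradient of a convex function, and $\nabla I_s=s(y-z_s)$. In particular $Q$ is symmetric and $0\le Q\le1$.
- As $s$ goes from $0$ to $\infty$, $I_s(y)$ increases from $\inf I$ to $I(y)$, with derivative $\frac12|y-z_s|^2$.

When $\inf I=0$, the last fact gives

$$I(y)=\frac12\int_0^\infty|y-z_s|^2\,ds. \tag{A1}$$

With $z=z_s(y)$, the first fact gives $z_{s'}\big(z+\frac s{s'}(y-z)\big)=z$ for every $s'>0$. Hence $z_s(y)$ is locally Lipschitz in $(s,y)$. At its points of differentiability, we differentiate this identity at $s'=s$ and obtain

$$s\,\partial_sz_s=Q\,(y-z_s). \tag{A2}$$

Finally, suppose that $0<\alpha\le D^2I\le\alpha'$. Since $z_s$ is the inverse of $1+\nabla I/s$,

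$$\frac s{s+\alpha'}\le Q\le\frac s{s+\alpha}. \tag{A3}$$

## Appendix B: Perfectly centred polytopes

This class of polytopes is known in combinatorial geometry; see Fukuda and Weibel [15]. We prove the two facts used in Section III D.

*For each face $F$ of a perfectly centred polytope $K$, the function $p\mapsto c_F\cdot p$ attains its maximum over $K$ at every point of $F$.*

This function is constant on $F$. The tangent cone of $K$ at $c_F$ is generated by the directions parallel to $F$ and by the vectors $c_{F'}-c_F$, where $F'\supset F$ has dimension $\dim F+1$. Since $c_{F'}$ is orthogonal to $c_{F'}-c_F$,

$$c_F\cdot(c_{F'}-c_F)=-|c_{F'}-c_F|^2<0 .$$

This proves the statement.

*For every $d$ and every $R>1$, there is a perfectly centred polytope with $\mathbb B\subset K\subset R\,\mathbb B$.*

For $d=1$, take $[-1,1]$. For the induction step, let $D$ be a regular $4n$-gon in the $(r,\xi)$ plane, circumscribed about the unit circle, with edges on the lines $\xi=\pm1$. Choose $n$ so that its circumradius is less than $\sqrt R$.

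By continuity, there is $R'\in(1,\sqrt R)$ with the following property. For every $c\in[1,R']$, the minimum of $c^2r^2+\xi^2$ on each edge of $D$ is attained in the interior of that edge.

Take a perfectly centred $K\subset\mathbb R^d$ with $\mathbb B\subset K\subset R'\mathbb B$, and put

$$K'=\{(rp,\xi):p\in K,\ (r,\xi)\in D,\ r\ge0\}\subset\mathbb R^{d+1}.$$

This is a polytope lying between the balls of radii $1$ and $R$. Maximising linear functions over $K'$ shows that its proper faces are of two kinds.

The two facets $\xi=\pm1$ have nearest points $(0,\pm1)$, which lie in their relative interiors.

Every other proper face has the form $\{(rp,\xi):p\in F,\ (r,\xi)\in E\}$, where $F$ is a proper face of $K$ and $E$ is an edge or a vertex of $D$ in the half-plane $r>0$. Its nearest point has $p=c_F$, with $(r,\xi)$ minimising $|c_F|^2r^2+\xi^2$ on $E$. These two points lie in the relative interiors of $F$ and $E$. The nearest point therefore belongs to no smaller face, and $K'$ is perfectly centred.
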